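# Average tracking never amplifies a single player: sharp network-free thresholds for distributed Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient play with distributed average tracking is studied on weight-balanced digraphs. The gain of the tracker can grow linearly with the number of players. We prove that its gain from any one player to any other is nevertheless at most $1$, and that the gains into a player exceed $1/\pi$ by a bounded total. Consequently, the algorithm converges exponentially for all parameters on all such networks if the players' sensitivities to the aggregate sum to less than $1$. This threshold rises to $\pi$ as the individual sensitivities tend to zero. Both thresholds are sharp.

## 1 Introduction

In distributed algorithms for aggregative games, each player responds to a local estimate of the aggregate. The estimates usually come from a linear average tracker [1, 2]. Liang, Yi, Hong and Peng [3] coupled this tracker to projected gradient play. They proved exponential convergence when the consensus gain is large compared with the inverse connectivity of the graph. Later work covers unbalanced digraphs [4] and discrete time with sufficiently small steps [5]. On undirected graphs, adaptive gains remove the need to know the connectivity [6].

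The analysis in [3] treats the algorithm as a loop of two subsystems, each measured by one Euclidean norm. In that norm the tracker can be a strong amplifier. The isoperimetric estimate of [7] places the numerical range of a balanced Laplacian on $N$ nodes in a sector of half-angle $\pi/2-\pi/N$. This bounds the tracker's gain by $1/\sin(\pi/N)$, and the directed cycle attains the bound. We ask a finer question:

*How much can the network amplify the signal of one player in the estimate of another?*

Work on propagation stability [8] compares the responses of different nodes with each other. To our knowledge, no bound of the response by the input, uniform over balanced digraphs of all sizes, has been given. We obtain the following results.

- The network does not amplify a single player at all. Moreover, in each row of the transfer matrix, the entries exceed $1/\pi$ in modulus by at most $10$ in total. A size-free bound in discrete time follows.
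- For nonlinear constrained games, the algorithm of [3] converges exponentially under a condition on the sum of the players' sensitivities. The condition involves neither the graph, nor its size, nor the algorithm parameters. Strongly monotone games show that its thresholds $1$ and $\pi$ are sharp.

Section 2 fixes notation and Section 3 describes the game. Section 4 contains the theorems and proofs. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We write $\iota=\sqrt{-1}$, $t_+=\max\{t,0\}$, and $\langle v,w\rangle=\operatorname{Re}(\bar vw)$ for $v,w\in\mathbb C$. The norm $\|\cdot\|$ is Euclidean or spectral. Kronecker products with identity matrices are suppressed.

For a nonempty closed convex set $\Omega$, let $P_\Omega$ be the projection. For every $\alpha>0$, the solutions of the variational inequality $\mathrm{VI}(\Omega,F)$ are the fixed points of $x\mapsto P_\Omega(x-\alpha F(x))$. There is exactly one solution if $F$ is continuous and strongly monotone [9, Theorem 2.3.3].

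A digraph on $N\ge2$ nodes has weights $a_{ij}\ge0$ and Laplacian $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. It is *weight-balanced* if $\mathbf 1^TL=0$. The following fact is standard [2].

**Lemma 1.** *For a strongly connected digraph, zero is a simple eigenvalue of $L$, and all other eigenvalues have positive real part.*

## 3 Problem Formulation

Player $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x)=\vartheta_i(x_i,\sigma(x))$, where
$$\sigma(x)=\frac1N\sum_{i=1}^N\varphi_i(x_i)\in\mathbb R^m .$$
A *Nash equilibrium* is a point of $\Omega=\prod_i\Omega_i$ at which each $x_i$ minimizes $J_i(\cdot,x_{-i})$ over $\Omega_i$.

As in [3], let $G_i(x_i,\eta_i)$ be $\nabla_{x_i}J_i$ with $\sigma(x)$ replaced by $\eta_i$. The pseudo-gradient $F$ has components $F_i(x)=G_i(x_i,\sigma(x))$. We assume the following.

**A1:** Each $\Omega_i$ is nonempty, closed and convex.

**A2:** The maps $\vartheta_i,\varphi_i$ are continuously differentiable, and $G_i$ is Lipschitz on $\Omega_i\times\mathbb R^m$.

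**A3:** On this set, $G_i$ is $\mu_i$-strongly monotone in $x_i$ and $\kappa_i$-Lipschitz in $\eta_i$. The map $\varphi_i$ is $\kappa_i'$-Lipschitz on $\Omega_i$. All these constants are positive.

**A4:** The graph is strongly connected and weight-balanced.

**Definition 1.** The *sensitivity* of player $i$ is $\rho_i=\kappa_i\kappa_i'/\mu_i$. We put $R=\sum_i\rho_i$ and $\bar\rho=\max_i\rho_i$.

**Lemma 2.** *Under A1–A3, if $\bar\rho<1$, then $\mathrm{VI}(\Omega,F)$ has a unique solution $x^*$, which is the unique Nash equilibrium.*

*Proof.* The solution $X_i(\eta)$ of $\mathrm{VI}(\Omega_i,G_i(\cdot,\eta))$ is $(\kappa_i/\mu_i)$-Lipschitz in $\eta$. Hence $\eta\mapsto\frac1N\sum_i\varphi_i(X_i(\eta))$ is a contraction, and its fixed points correspond to the solutions of $\mathrm{VI}(\Omega,F)$. Each $J_i(\cdot,x_{-i})$ is convex, because its gradient is $\mu_i(1-\rho_i/N)$-strongly monotone. So these solutions are exactly the Nash equilibria. ∎

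Our aim is to determine which sensitivities guarantee convergence to $x^*$ regardless of the network.

## 4 Main Results

### 4.1 Algorithm

We study the algorithm of [3], allowing individual parameters $\alpha_i>0$ and any $\beta>0$:
$$
\begin{aligned}
\dot x_i&=P_{\Omega_i}(x_i-\alpha_iG_i(x_i,\eta_i))-x_i, & x_i(0)&\in\Omega_i,\\
\dot\theta_i&=\beta\sum_ja_{ij}(\eta_j-\eta_i), & \theta_i(0)&=0,\\
\eta_i&=\theta_i+\varphi_i(x_i).
\end{aligned}\tag{1}
$$
Variation of constants expresses $x_i(t)$ as an average of points of $\Omega_i$. Thus solutions stay feasible and, by A2, exist for all $t\ge0$.

The transfer matrix from the contributions $\varphi_j(x_j)$ to the estimates $\eta_i$ is
$$T(s)=s(sI+\beta L)^{-1}.$$
By Lemma 1, its singularity at zero is removable and its poles have negative real part.

### 4.2 Analysis

We view a frequency response as a set of points in the plane. Weight balance bounds the total of certain nonnegative node costs. We then construct a walk that turns about the origin, repeats no node, and accumulates a definite cost.

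Let $z,u\in\mathbb C^N$ satisfy $(\iota I+L)z=\iota u$, that is,
$$b_i:=\sum_ja_{ij}(z_j-z_i)=\iota(z_i-u_i).\tag{2}$$
Put $r_i=|z_i|$ and $\hat z_i=z_i/r_i$, with $\hat z_i=0$ if $z_i=0$. The *cost* of node $i$ is
$$E_i=\sum_ja_{ij}\big(r_j-\langle\hat z_i,z_j\rangle\big)\ge0 .$$
Weight balance gives $\sum_{i,j}a_{ij}(r_j-r_i)=0$. Therefore
$$\sum_iE_i=-\sum_i\langle\hat z_i,b_i\rangle=\sum_i\langle\hat z_i,\iota u_i\rangle\le\|u\|_1.\tag{3}$$

The next lemma supplies one step of the walk.

**Lemma 3.** *Suppose that $z_i\ne0$, $K>0$ and $\nu:=1-\sqrt{1+K^2}\,|u_i|/r_i>0$. Then there is a node $j$ with $z_j=r_j\hat z_ie^{\iota\delta}\ne0$ and $-\arctan K<\delta<\pi-\arctan K$ such that*
$$\ell:=K\Big(\frac c{r_i}-\frac1{r_j}\Big)>0,\qquad E_i\ge\frac{2\nu S^2}{\ell},\qquad 0<c\le e^{\delta/K},$$
*where $c=\cos\delta+K^{-1}\sin\delta$ and $S=\sin(\delta/2)$.*

*Proof.* Let $v=(K+\iota)\hat z_i$. By (2),
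$$\sum_ja_{ij}\langle v,z_j-z_i\rangle\ge\nu r_i>0 .$$
Consider the nodes in the open half-plane $\langle v,z_j-z_i\rangle>0$. Each has $z_j\neq0$ and $c>0$, so its angle $\delta$ can be taken in the stated interval. For these nodes,
$$\langle v,z_j-z_i\rangle=r_ir_j\ell,\qquad r_j-\langle\hat z_i,z_j\rangle=2r_jS^2 .$$
Choose one that minimizes the ratio $2S^2/(r_i\ell)$ of the second quantity to the first. Then $E_i$ is at least this ratio times $\nu r_i$.

Finally, $\log c$ is concave in $\delta$ on the interval, with value $0$ and slope $1/K$ at zero. ∎

**Theorem 1.** *Under A4, for every $\beta>0$ and $\operatorname{Re}s\ge0$:*

*(a) $|T_{ij}(s)|\le1$ for all $i,j$.*

*(b) $\sum_j\big(|T_{ij}(s)|-1/\pi\big)_+\le10$ for every $i$, and likewise for every column.*

*The constant $1$ is optimal. The constant $1/\pi$ cannot be lowered even if $10$ is replaced by another absolute constant.*

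*Proof.* We show that $z=T(s)u$ satisfies
$$\|z\|_\infty\le|u_k|\quad\text{if $u$ is supported on one node $k$},\tag{4}$$
$$\|z\|_\infty\le\|u\|_1/\pi+10\|u\|_\infty\quad\text{for every }u.\tag{5}$$
Statement (a) is (4). For (b), apply (5) with $u_j=\overline{T_{ij}}/|T_{ij}|$ where $|T_{ij}|>1/\pi$, and $u_j=0$ elsewhere. Columns are handled by passing to $L^T$, which also satisfies A4.

By the maximum modulus principle, complex conjugation and rescaling of the weights, it suffices to treat $s=\iota$ and $\beta=1$. Thus (2) holds, and we may assume $z\ne0$.

**Proof of (4).** For $i\ne k$ we have $(\iota+\sum_ja_{ij})z_i=\sum_ja_{ij}z_j$, so $r_i<\|z\|_\infty$. We may therefore normalize $z_k=1=\|z\|_\infty$.

Write $b_k=-p+\iota q$. By (2) and (3),
$$\sum_iE_i=p\ge0,\qquad |u_k|^2=1+|b_k|^2-2q .$$
We must show $|b_k|^2\ge2q$, so assume $q>0$. With $y=\max_i\operatorname{Im}z_i$, we will prove
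$$y\ge q/|b_k|\qquad\text{and}\qquad p\ge2y.\tag{6}$$
These give $|b_k|^2\ge p|b_k|\ge2q$, as required.

*Step 1: the first inequality in (6).* Let $h(\xi)=\max_i\langle e^{\iota\xi},z_i\rangle$, and write $b_k=\iota|b_k|e^{\iota\xi_0}$ with $\xi_0\in[0,\pi/2)$. Any node $i$ attaining $h(\xi)$ satisfies $\langle e^{\iota\xi},b_i\rangle\le0$.

For $\xi\in(\xi_0,\pi/2]$ this excludes $i=k$, because $\langle e^{\iota\xi},b_k\rangle=|b_k|\sin(\xi-\xi_0)>0$. Every maximizer thus has $b_i=\iota z_i$ and
$$\frac d{d\xi}\langle e^{\iota\xi},z_i\rangle=-\langle e^{\iota\xi},b_i\rangle\ge0 .$$
Hence $y=h(\pi/2)\ge h(\xi_0)\ge\cos\xi_0=q/|b_k|$.

*Step 2: a walk without repetitions.* A node attaining $y>0$ differs from $k$ and satisfies $\operatorname{Re}z_i=\operatorname{Im}b_i\le0$. Write its value as $r_0e^{-\iota\psi_0}$ with $\psi_0\in(\pi,3\pi/2]$. Define
$$
K(\psi)=\begin{cases}\psi/3,&0<\psi<2\pi/3,\\ \psi-\pi/6,&\psi\ge2\pi/3,\end{cases}
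\qquad
W(\psi)=\max\Big\{0,\frac{3\psi}4,\psi-\frac\pi6\Big\}.
$$
Start at this node with $\psi=\psi_0$. At a node $z_i=r_ie^{-\iota\psi}$ with $0<\psi\le\psi_0$, we have $i\ne k$. So Lemma 3 applies with $K=K(\psi)$ and $\nu=1$. Move to the node $j$ that it provides, and replace $\psi$ by $\psi-\delta$. Stop when $\psi\le0$.

On every step that does not end the walk, the quantity
$$\Lambda=\log r-\int_{\psi_0}^{\psi}\frac{dt}{K(t)}$$
strictly increases. Indeed, since $K(\cdot)$ is nondecreasing, for either sign of $\delta$ we have
$$\log\frac{r_i}{r_j}<\log c\le\frac\delta{K(\psi)}\le\int_{\psi-\delta}^{\psi}\frac{dt}{K(t)}.\tag{7}$$

We claim that no step reaches $\psi-\delta>\psi_0$. Such a step would have $-\pi/2<\delta<0$, and there are two cases.

- If it is the first step, write $z_j-z_i=\hat z_i(A+\iota B)$. Then $B<0$ and $KA+B>0$, so $A>0$. Since $\operatorname{Im}\hat z_i>0\ge\operatorname{Re}\hat z_i$, this gives $\operatorname{Im}z_j>y$, which is impossible.
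- If it is a later step, the segment $[z_i,z_j]$ meets the starting ray at a point $z'$. This point lies in the closure of the half-plane used in Lemma 3. The computation (7) gives $\Lambda(z')\ge\Lambda(z_i)>\log r_0$. Thus $\operatorname{Im}z'>y$, which is impossible on that segment.

The walk is therefore well defined, and all steps start in $0<\psi\le\psi_0<2\pi$. In this range the node determines $\Lambda$. Hence the steps start at distinct nodes, and the walk terminates.

*Step 3: the cost of a step.* We claim that
$$2E_i+r_jW(\psi-\delta)\ge r_iW(\psi).\tag{8}$$
Abbreviate $K=K(\psi)$, $W=W(\psi)$ and $W_1=W(\psi-\delta)$. Since $\ell+K/r_j=Kc/r_i$, the Cauchy–Schwarz inequality gives
$$2E_i+r_jW_1\ge\frac{4S^2}\ell+r_jW_1\ge r_i\,\frac{(2|S|+\sqrt{KW_1})^2}{Kc}.$$
It remains to prove $(2|S|+\sqrt{KW_1})^2\ge KWc$. For $\delta\le0$ this follows from $W_1\ge W$ and $c\le1$.

Let $0<\delta<\pi$. Put $w=3/4$ if $\psi<2\pi/3$, and $w=1$ otherwise. In both cases,
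$$W_1\ge\widetilde W:=(W-w\delta)_+,\qquad Kw\le W,\qquad W+Kw=2\sqrt{KW}.$$
We have $\sin\delta\le2S$. Comparing derivatives also gives $\delta+\sin\delta\le4S$. Hence $Kw\delta+W\sin\delta\le2S(W+Kw)$. Expanding the square now yields
$$\Big(2S+\sqrt{K\widetilde W}\Big)^2-KWc\ \ge\ 2S\big(g(\delta)-2\sqrt{KW}\big),$$
where
$$g(\delta)=(2+KW)\sin(\delta/2)+2\sqrt{K(W-w\delta)_+}.$$

Let $\delta_*=\min\{W/w,\pi\}$. The function $g$ is concave on $[0,\delta_*]$ and nondecreasing on $[\delta_*,\pi]$, and $g(0)=2\sqrt{KW}$. So it suffices to check that
$$(2+KW)\sin(\delta_*/2)\ge2\sqrt{KW}.$$

- If $\psi\ge2\pi/3$, then $\delta_*\ge\pi/2$. The inequality follows from $2+KW\ge2\sqrt{2KW}$.
- Otherwise $t:=\delta_*/2=\sqrt{KW}=\psi/2<2$, and $(2+t^2)\sin t\ge(2+t^2)(t-t^3/6)\ge2t$.

This proves (8).

*Step 4: summation.* Summing (8) along the walk gives $2p\ge r_0(\psi_0-\pi/6)$. Put $t=3\pi/2-\psi_0\in[0,\pi/2)$, so that $y=r_0\cos t$. On this interval,
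$$t+4\cos t\le\arcsin\tfrac14+\sqrt{15}<4.13<\tfrac{4\pi}3 .$$
Therefore $2p\ge r_0(4\pi/3-t)\ge4y$. This proves (6), and hence (4).

**Proof of (5).** Normalize $\|z\|_\infty=1$. We may assume $\nu_0:=1-10\|u\|_\infty>0$.

Start at a node of modulus $1$ with $K=3\pi$. While $K>\pi$, take a step from Lemma 3 and replace $K$ by $K-\delta$. Let $\tau=K/r_i$, which is initially $3\pi$. Whenever $K>\pi$ and $\tau\le3\pi$,
$$\sqrt{1+K^2}/r_i\le3\sqrt{1+\pi^2}<10 .$$
So the lemma applies, with $\nu\ge\nu_0$ and $\delta<\pi-\arctan\pi<2$.

Put $t=1-\delta/K>0$, and let $\tau'$ be the value of $\tau$ after the step. Direct substitution gives
$$\tau-\tau'=t\ell+Q/r_i,\qquad Q=K(1-tc)=\delta+t(2KS^2-\sin\delta).$$
Since $tc\le e^{-\delta/K}e^{\delta/K}=1$, we have $Q\ge0$. Thus $\tau$ strictly decreases, and all steps start with $\pi<K\le\tau\le3\pi$.

The sum $K+\arg z_i$ is constant modulo $2\pi$. Hence the starting node of a step determines $K$ and $\tau$. These nodes are therefore distinct, and the walk terminates.

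We claim that each step satisfies
$$4S^2/\ell+\tau-\tau'\ge2\delta.\tag{9}$$
Only $0<\delta<2$ needs proof. Using $r_i\le1$, $\sqrt t\ge t$, $\sin\delta\le2S$ and $K>\pi$, we bound the left side below by
$$4S\sqrt t+Q\ge\delta+2St(1+KS)\ge\delta+\delta f(\delta),$$
where
$$f(\delta)=\frac{2S}{\delta}\Big(1-\frac\delta\pi\Big)(1+\pi S).$$
Each factor of $f$ is log-concave on $(0,2]$. Since $f(0^+)=1$ and $f(2)>1.1$, we get $f\ge1$. This proves (9).

Let $\Theta\ge2\pi$ be the sum of the angles $\delta$. At the end, $\tau\ge K=3\pi-\Theta$, so $\tau$ has decreased by at most $\Theta$. Summing (9) and using (3) gives
$$2\|u\|_1/\nu_0\ge2\Theta-\Theta\ge2\pi,$$
which is (5).

**Optimality.** The constant $1$ is optimal because $T(s)\to I$ as $s\to\infty$.

For $N\ge3$, the unit-weight directed cycle has the eigenvalue $\lambda=1-e^{2\pi\iota/N}$, with an eigenvector whose entries have modulus $1$. At $\beta=1$ and $s=2\iota\tan(\pi/N)$,
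$$\sum_j|T_{ij}(s)|\ge\Big|\frac s{s+\lambda}\Big|=\frac1{\sin(\pi/N)}>\frac N\pi .$$
The total excess over any level below $1/\pi$ is thus unbounded in $N$. ∎

**Remark 1.** Step 1 adapts the convex-hull argument of Dmitriev and Dynkin [10]. Charging each node for the progress it makes is in the spirit of Aldous and Shepp [11]. In probabilistic terms, part (a) says that every finite irreducible continuous-time Markov chain with uniform stationary law satisfies
$$\Big|\int_0^\infty e^{-st}p_{ij}(t)\,dt\Big|\le\frac1{|s|},\qquad\operatorname{Re}s>0 .$$
For reversible chains this is immediate from the spectral theorem.

**Remark 2.** Weight balance is essential. Fix a small $\varepsilon>0$ and take $\beta=1$. On a directed cycle, give the edge into node $1$ the weight $1/\sin\varepsilon$, and all other edges the weight $(N-1)/(2\pi-\varepsilon)$. As $N\to\infty$,
$$\frac1{T_{11}(\iota)}\to1+\frac{1-e^{\iota\varepsilon}}{\iota\sin\varepsilon}=-\iota\tan\frac\varepsilon2 .$$
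So a single entry can be arbitrarily large.

The discrete-time tracker $\eta^{n+1}=P\eta^n+u^{n+1}-u^n$ inherits a size-free bound.

**Corollary 1.** *Let $P$ be irreducible and doubly stochastic, with diagonal entries at least $\gamma\in(0,1)$. For $|\zeta|=1$, $\zeta\ne1$, every entry of $M=(\zeta-1)(\zeta I-P)^{-1}$ has modulus less than $4/\gamma$.*

*Proof.* Put $L=I-P$, $s=\zeta-1$ and $\bar m=\max_{i,j}|M_{ij}|$. Then $1/s=-\frac12+\iota t$ with $t$ real and $|ts|\le1$. Since $\|P-\gamma I\|\le1-\gamma$,
$$\|Lv\|^2\le2(1-\gamma)\operatorname{Re}(v^*Lv),\tag{10}$$
and the same holds for $L^T$. By Theorem 1, the entries of $M'=(I+\iota tL)^{-1}$ have modulus at most $1$. The resolvent identity gives $M-M'=\frac12M'LM$.

Let $z=\mathbf e_j-Lz/s$ be column $j$ of $M$, and let $w=\mathbf e_i-\iota tL^Tw$ be the transpose of row $i$ of $M'$. Substituting these expressions in (10) gives
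$$\|Lz\|^2\le\frac{2(1-\gamma)}\gamma|(Lz)_j|,\qquad |t|\,\|L^Tw\|^2\le4(1-\gamma).$$
Here $|(Lz)_j|\le\min\{\|Lz\|,\,|s|(1+\bar m)\}$. Since $2(M-M')_{ij}=(Lz)_i-\iota t(L^Tw)^TLz$, we obtain
$$\bar m\le1/\gamma+(1-\gamma)\sqrt{2(1+\bar m)/\gamma}.$$
If $\gamma\bar m\ge1$, this implies $\gamma\bar m\le1+\sqrt{2\gamma\bar m}$. Hence $\gamma\bar m\le2+\sqrt3<4$. ∎

We now close the loop. We use Fukushima's gap function [12] as a storage function for velocities, following the passivity viewpoint of Fox and Shamma [13].

**Theorem 2.** *Suppose that A1–A4 hold and*
$$\chi:=\min\Big\{R,\ \frac R\pi+10\bar\rho\Big\}<1 .$$
*Then, for all $\alpha_i>0$ and $\beta>0$, every solution of (1) converges exponentially, with $x\to x^*$ and $\eta_i\to\sigma(x^*)$.*

*Proof.* The hypothesis implies $\bar\rho<1$, so Lemma 2 applies.

Let $D=\operatorname{diag}(\sqrt{\rho_i})$. Theorem 1(a) gives $\|DT(\iota\omega)D\|\le R$. By Theorem 1(b), $|T(\iota\omega)|\le\mathbf{11}^T/\pi+B$ entrywise, where $B\ge0$ has row and column sums at most $10$. Thus $\|B\|\le10$, and
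$$\sup_\omega\|DT(\iota\omega)D\|\le\chi.\tag{11}$$

For small $\varepsilon>0$ and a horizon $t_1$, define $\|f\|_\varepsilon^2=\int_0^{t_1}e^{2\varepsilon t}\|f(t)\|^2dt$. Below, $C$ denotes constants independent of $t_1$. Put $u_i=\frac d{dt}\varphi_i(x_i)$.

*The tracker.* From $\dot\eta=-\beta L\eta+u$, the signal $\dot\eta$ is the response of $T$ to $u$, plus the exponentially decaying term $-\beta Le^{-\beta Lt}\eta(0)$. Causality and Plancherel's theorem give
$$\|D\dot\eta\|_\varepsilon\le\chi_\varepsilon\|D^{-1}u\|_\varepsilon+C,\qquad \chi_\varepsilon=\sup_\omega\|DT(\iota\omega-\varepsilon)D\|.\tag{12}$$
Since $T$ is proper and stable, (11) implies $\limsup_{\varepsilon\to0}\chi_\varepsilon\le\chi$.

*The players.* Write $G_i$ for $G_i(x_i(t),\eta_i(t))$, and let
$$V_i=\max_{y\in\Omega_i}\Big\{G_i^T(x_i-y)-\frac{\|x_i-y\|^2}{2\alpha_i}\Big\}=-G_i^T\dot x_i-\frac{\|\dot x_i\|^2}{2\alpha_i}.$$
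The maximizer is $y=x_i+\dot x_i$. As $x_i\in\Omega_i$, the projection inequality gives $G_i^T\dot x_i\le-\|\dot x_i\|^2/\alpha_i$. Hence $V_i\ge\|\dot x_i\|^2/(2\alpha_i)$.

For almost every $t$, the envelope theorem gives
$$\dot V_i=-\Big(V_i-\frac{\|\dot x_i\|^2}{2\alpha_i}\Big)-\dot G_i^T\dot x_i .$$
Applying A3 to difference quotients gives $\dot G_i^T\dot x_i\ge\mu_i\|\dot x_i\|^2-\kappa_i\|\dot x_i\|\|\dot\eta_i\|$. For $2\varepsilon\le1$ it follows that
$$\dot V_i+2\varepsilon V_i\le-(\mu_i-\varepsilon/\alpha_i)\|\dot x_i\|^2+\kappa_i\|\dot x_i\|\|\dot\eta_i\|.$$
Multiplying by $e^{2\varepsilon t}$ and integrating yields
$$\|\dot x_i\|_\varepsilon\le\frac{\kappa_i}{\mu_i-\varepsilon/\alpha_i}\|\dot\eta_i\|_\varepsilon+C .$$
Since $\|u_i\|\le\kappa_i'\|\dot x_i\|$, we obtain
$$\|D^{-1}u\|_\varepsilon\le k_\varepsilon\|D\dot\eta\|_\varepsilon+C,\qquad k_\varepsilon\to1\ \text{ as }\varepsilon\to0.\tag{13}$$

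*The loop.* Fix $\varepsilon$ with $k_\varepsilon\chi_\varepsilon<1$. Then (12) and (13) bound $\|\dot\eta\|_\varepsilon$, and hence $\|\dot x\|_\varepsilon$, uniformly in $t_1$. By Cauchy–Schwarz, $(x,\eta)$ converges with error $O(e^{-\varepsilon t})$.

The limit is an equilibrium of (1), so its estimates agree. Weight balance preserves $\sum_i\theta_i=0$, so their common value is $\sigma(x)$. The limiting profile therefore solves $\mathrm{VI}(\Omega,F)$ and equals $x^*$. ∎

The next theorem shows that both thresholds are sharp.

**Theorem 3.** *Let positive numbers $\rho_1,\dots,\rho_N$ satisfy either*

*(a) $1<\rho_1<\sqrt N$, or*

*(b) $\bar\rho\le1/2$ and $R\ge\pi(1+\bar\rho^2)$.*

*Then there is a quadratic game with strongly monotone $F$, satisfying A1–A3 with these sensitivities, for which (1) diverges. Specifically, on the unit-weight directed cycle with $\beta=1$ and a sufficiently large common $\alpha$, the solution is unbounded for almost every $x(0)$.*

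*Proof.* Take $\Omega_i=\mathbb R^2\cong\mathbb C$, $\varphi_i(x_i)=x_i$ and
$$\vartheta_i=\tfrac12\big(1+\operatorname{Re}c_i/N\big)|x_i|^2-\langle x_i,c_i\sigma\rangle,\qquad |c_i|\le\rho_i .$$
Then $G_i=g_ix_i-c_i\eta_i$ with $g_i=1+\iota\operatorname{Im}c_i/N$. So A3 holds with $\mu_i=\kappa_i'=1$ and $\kappa_i=\rho_i$. The map $F$ is $(1-\|c\|/\sqrt N)$-strongly monotone, and this constant is positive for both choices of $c$ below.

The Laplace transform $X$ of $x$ satisfies $\Gamma(s)X(s)=x(0)/\alpha$, where
$$\Gamma(s)=(s/\alpha)I+\operatorname{diag}(g_i)-\operatorname{diag}(c_i)T(s).$$
If $\Gamma(s_0)$ is singular for some $\operatorname{Re}s_0>0$, then a bounded solution must start in the proper subspace $\operatorname{range}\Gamma(s_0)$. It remains to find such an $s_0$.

(a) Take $c_1=\rho_1$ and all other $c_i=0$. Then $\det\Gamma$ has the factor $s/\alpha+1-\rho_1T_{11}(s)$. Choose a real $s_1>0$ with $\rho_1T_{11}(s_1)>1$. For large $\alpha$, the factor is negative at $s_1$ and tends to $+\infty$ with $s$. It therefore has a positive zero.

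(b) Here $\pi/N<\bar\rho\le1/2$, so $N\ge7$. Put $\psi=2\pi/N$ and $\rho_i'=\rho_i/(1+\bar\rho^2/4)$. Since $\tan t\le t(1+0.4t^2)$ on $[0,1/2]$, we have $\sum_i\rho_i'>N\tan(\psi/2)$.

Along the ray $s=te^{\iota\psi}-1$ with $t\ge\sec\psi$, consider the product $\prod_i(t-\rho_i'|s|)$. Each factor is at least $t/2$, so the product tends to infinity. At $t=\sec\psi$, the mean of the factors is less than
$$\sec\psi-\tan\psi\tan(\psi/2)=1,$$
so the product is less than $1$. It therefore equals $1$ at some point $s_1$ of the ray with $\operatorname{Re}s_1>0$.

Set $\Delta_i=\rho_i'e^{\iota\psi}|s_1|/s_1$. Then $\prod_i\big(1+s_1(1-\Delta_i)\big)=1$. Hence the cyclic recursion $\eta_{i+1}=(1+s_1(1-\Delta_i))\eta_i$ has a nonzero solution. With $(L\eta)_i=\eta_i-\eta_{i+1}$, this says that $\eta=T(s_1)\operatorname{diag}(\Delta_i)\eta$.

Finally, put
$$t_i=\frac{\operatorname{Im}\Delta_i}{N-\operatorname{Re}\Delta_i},\qquad c_i=(1+\iota t_i)\Delta_i .$$
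Then $g_i=1+\iota t_i$, and $|t_i|\le\bar\rho/6$ gives $|c_i|\le\rho_i$. The function $\det(\operatorname{diag}(g_i)-\operatorname{diag}(c_i)T(s))$ vanishes at $s_1$ but not at infinity. By Hurwitz's theorem, $\det\Gamma$ has a zero near $s_1$ for all large $\alpha$. ∎

**Remark 3.** For every sensitivity profile with $\bar\rho\le1/2$, convergence is guaranteed if $R<\pi(1-10\bar\rho)$ and can fail if $R\ge\pi(1+\bar\rho^2)$. With no restriction on $\bar\rho$, the best condition on $R$ alone has threshold $1$.

Inserting the norm bound $1/\sin(\pi/N)$ into (11) would instead require $\bar\rho<\sin(\pi/N)$. That is adequate for identical players, but it eventually excludes any one player of fixed sensitivity as the network grows. Theorem 2 has no such restriction, although its convergence rate does depend on the graph and the parameters.

## 5 Numerical Example

The values below are obtained by evaluating the stated conditions; no simulation is used.

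The Cournot game in [3] has $N=20$, interval constraints, and costs $a_ix_i^2+b_ix_i+c_ix_i\sigma$, where $a_i=0.1+0.01\sin i$ and $c_i=0.003\cos i$. Its sensitivities are
$$\rho_i=\frac{|c_i|}{2a_i+c_i/N}<0.017,$$
so $R<0.34$. On the unit-weight directed cycle, the condition in [3] requires $\beta>0.69$, and at $\beta=1$ it requires $\alpha<1.53$. Theorem 2 permits all positive parameters on every graph satisfying A4.

Next take any $N\ge20$ and $c_i=0.1\cos(i)/i^2$. Then
$$R\le\frac{0.1}{0.175}\cdot\frac{\pi^2}6<0.95,$$
so the same conclusion holds for every $N$. The condition in [3] now requires $\beta>N^2/50$ on the cycle.

Finally, consider $2000$ players of equal sensitivity. Theorem 2 guarantees convergence in every game with $R\le3.09$, while Theorem 3 gives a divergent game with $R=3.1417$.

## 6 Conclusions

On weight-balanced digraphs, the average tracker has gain at most $1$ between any two players, although its overall gain can be of order $N$. This yields a network-free criterion for exponential Nash equilibrium seeking, with sharp thresholds $1$ and $\pi$ on the total sensitivity. We have not optimized the constant $10$. The counterexamples at $\pi$ use a two-dimensional aggregate, and the corresponding threshold for scalar aggregates is not determined here.
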